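# Worst-case payload violations under interval uncertainty: a subquadratic algorithm and a compact formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stack of $n$ items in a fixed order, where each weight lies in a given interval and an item should carry at most $a$ times its own weight. Goerigk, Knust and Le showed that the maximum total payload violation can be found by evaluating $\mathcal O(n^{2\delta-1})$ scenarios, with $\delta=\min\{\lceil a\rceil,\lfloor n/2\rfloor\}$. This is exponential if $a$ is part of the input. We give an exact deterministic algorithm that needs $n\,s^{1/2+o(1)}$ arithmetic operations, where $s=\min\{\lceil a\rceil,n\}$, and hence at most $n^{3/2+o(1)}$ operations for every $a>0$. For $n\ge2$, we prove that the shortest list of lower/upper bound patterns containing a worst case for all interval data has exactly $\sum_{j=0}^{s}\binom{n-2}{j}$ members. We also derive a mixed-integer formulation of the strictly robust loading problem with interval weights whose size is polynomial uniformly in $a$.

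*Keywords:* storage loading; payload restrictions; robust optimization; dynamic programming; half-products

## 1. Introduction

Container terminals, ships and warehouses keep their goods in stacks, and a loading plan has to respect limits on what may be put on top of what. A classification of the resulting optimization problems is given in [13], and their complexity is studied in [6]. Since plans are often made before all item data are known, robust variants have also been considered (cf. [7, 11]).

Goerigk, Knust and Le [11] introduced a model in which an item of weight $w_i$ should carry at most $aw_i$ and any excess is penalized. If the weights are only known to lie in intervals, then evaluating a single stack already requires maximizing a convex function over a box. Their Theorem 3 states that, for a stack of $n$ items, it suffices to test $\mathcal O(n^{2\delta-1})$ scenarios, where $\delta=\min\{\lceil a\rceil,\lfloor n/2\rfloor\}$. This yields a polynomial algorithm and a compact mixed-integer program (MIP) for fixed $a$. For $a\ge n/2$, however, their list has $2^{n-2}$ members. We are not aware of a later improvement.

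The total violation is a sum of maxima of linear functions. Robust counterparts of such sums are treated in [3, 12], and dynamic programming is used in [5] to find worst cases in inventory models. As we will see, the present problem is closest to the minimization of half-products $\sum_{i<l}\alpha_i\beta_lx_ix_l-\sum_ic_ix_i$ over binary vectors, studied by Badics and Boros [4], in the case $\alpha_i\equiv1$. In this case the standard dynamic program over partial sums takes quadratic time. Near-linear algorithms are known when there is additional convexity. Domaniç and Plaxton [9] solve a scheduling problem that corresponds to non-increasing $\beta_l$, and Agarwal, Phillips and Sadri [1] solve a related convex regression problem. In a stack, the $\beta_l$ are the widths of the weight intervals, and they come in an arbitrary order.

In this paper we prove the following results for interval uncertainty and any $a>0$, where $s=\min\{\lceil a\rceil,n\}$.

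- The worst case of a given stack can be computed with $n\,s^{1/2+o(1)}$ operations (Theorem 4). This is our main result. It improves on the enumeration of [11], and also, by a factor $s^{1/2-o(1)}$, on the $\mathcal O(ns)$ bound that standard dynamic programming gives once the problem has been reformulated.
- If the scenarios are lower/upper bound patterns listed independently of the interval data, as in [11], then exactly $\sum_{j=0}^s\binom{n-2}{j}$ are needed for $n\ge2$ (Theorem 2). For fixed $a$, the exponent drops from $2\lceil a\rceil-1$ to $\lceil a\rceil$, which is best possible.
- The strictly robust loading problem has a MIP formulation of polynomial size even if $a$ is part of the input (Theorem 3).

The algorithm uses several known tools: monotone matrix searching [2], divide and conquer along non-crossing optimal paths [10], exchange arguments from discrete convex analysis [14, 16], and dynamic envelopes in the style of [15]. The new ingredient is a monotone labeling of the pairs of items that destroy concavity (Lemma 7), together with a recursion whose cost is almost linear in the number of undecided labels.

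Section 2 states the problem and turns it into a longest path problem. Scenario lists and the MIP are the subject of Section 3. The algorithm is developed in Section 4, and Section 5 concludes the paper. The data structures are described in Appendix A.

## 2. Problem formulation

### 2.1. Stacks and uncertain weights

A set $I$ of items has to be loaded into stacks $Q=\{1,\dots,m\}$ with levels $L=\{1,\dots,b\}$. The binary variable $z_{jql}$ indicates that item $j$ is stored in stack $q$ at level $l$. Every item gets one location, every location holds at most one item, and every item above the ground rests on an item on which it may be stacked. These conditions are linear, and we denote the set of feasible vectors $z$ by $\mathcal X$.

The weight of item $j$ may take any value in $[\underline w_j,\overline w_j]$, where $0\le\underline w_j\le\overline w_j$, independently of the other weights. An item is *light* if its weight is at the lower bound and *heavy* if it is at the upper bound.

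Consider one stack with $n$ items, numbered $1,\dots,n$ from the bottom to the top. With $[\alpha]_+=\max\{\alpha,0\}$ and a payload parameter $a>0$, its total payload violation is

$$v(w)=\sum_{i=1}^n\Big[\sum_{h>i}w_h-aw_i\Big]_+ .$$

The worst-case problem is

$$\text{(V)}\qquad \max\{v(w):\ \underline w_i\le w_i\le\overline w_i,\ i=1,\dots,n\}.$$

The strictly robust problem (SRI) asks for $z\in\mathcal X$ minimizing the worst-case violation summed over all stacks. Different stacks contain different items, so this objective is the sum of the optimal values of (V).

### 2.2. A longest path formulation

Let $s=\min\{\lceil a\rceil,n\}$ and

$$\Delta_i=\overline w_i-\underline w_i,\qquad c_i=\sum_{h>i}\overline w_h-a\underline w_i,\qquad g_i(k)=c_i-\Delta_i\min\{k,a\}.$$

For $x\in\{0,1\}^n$, we call level $i$ *selected* if $x_i=1$, and write $k_i=x_1+\dots+x_i$ with $k_0=0$.

**Lemma 1.** *The optimal value of (V) equals $\max_{x\in\{0,1\}^n}\sum_ix_ig_i(k_{i-1})$. From a maximizer $x$, a worst-case scenario is obtained by making the lowest $s$ selected levels light (all of them, if there are fewer) and all other levels heavy.*

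**Proof:** Since $[\alpha]_+=\max_{\xi\in\{0,1\}}\xi\alpha$, we have

$$v(w)=\max_x\sum_ix_i\Big(\sum_{h>i}w_h-aw_i\Big)=\max_x\sum_i(k_{i-1}-ax_i)\,w_i.\tag{1}$$

Fix $x$. The coefficient of $w_i$ is negative exactly if $x_i=1$ and $k_{i-1}<a$, that is, for the lowest $s$ selected levels. Hence the stated scenario is best for this $x$. Its value exceeds that of the all-heavy scenario by $\sum_ix_i[a-k_{i-1}]_+\Delta_i$, and so equals

$$\sum_ix_i\Big(\sum_{h>i}\overline w_h-a\overline w_i+[a-k_{i-1}]_+\Delta_i\Big)=\sum_ix_ig_i(k_{i-1}).$$

Maximizing over $x$ gives the claim. □

Let $\mathcal N$ be the acyclic network with nodes $(i,k)$ for $0\le i\le n$ and $0\le k\le s$. For $i\ge1$, node $(i-1,k)$ has an arc of length $0$ to $(i,k)$ and an arc of length $g_i(k)$ to $(i,\min\{k+1,s\})$. Capping the count at $s$ loses nothing, because either $s=n$ or $g_i(k)$ is constant for $k\ge s$. Thus (V) amounts to finding a longest path from $(0,0)$ to layer $n$, which dynamic programming does with $\mathcal O(ns)$ operations.

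## 3. Strict robustness

### 3.1. The number of relevant scenarios

A *pattern* is a set $B\subseteq\{1,\dots,n\}$. It stands for the scenario in which the levels in $B$ are light and the others are heavy. For given $n$ and $a$, a family of patterns is *sufficient* if it contains an optimal solution of (V) for every choice of the intervals. The proof of Theorem 3 in [11] constructs a sufficient family of size $\sum_{j=1}^{\delta}\binom{n-1}{2j-1}$.

**Theorem 2.** *For $n\ge2$ and $a>0$, the minimum size of a sufficient family is $\sum_{j=0}^{s}\binom{n-2}{j}$.*

**Proof:** Consider the patterns $\{1,\dots,p\}\cup B'$ with $1\le p\le n-1$, $B'\subseteq\{p+2,\dots,n-1\}$ and $|B'|\le s-1$. Their number is

$$1+\sum_{p=1}^{n-2}\sum_{j=0}^{s-1}\binom{n-2-p}{j}=\sum_{j=0}^{s}\binom{n-2}{j}.$$

To see that they are sufficient, choose a maximizer $x$ in Lemma 1 with $x_n=0$. This is possible since $g_n\le0$. If $x=0$, then the optimal value is zero and every scenario is optimal. Otherwise, the levels below the first selected one have coefficient zero in (1). Making them light as well turns the scenario of Lemma 1 into an optimal pattern of the stated form.

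For the lower bound, let $\mathcal A$ consist of all $A\subseteq\{1,\dots,n-1\}$ such that either $|A|=s$, or $|A|<s$ and $1\in A$. Then

$$|\mathcal A|=\binom{n-1}{s}+\sum_{j=0}^{s-2}\binom{n-2}{j}=\sum_{j=0}^{s}\binom{n-2}{j}.$$

For $A\in\mathcal A$, define positive weights from the top downwards by $\hat w_n=1$ and

$$\hat w_i=\frac1{2a}\sum_{h>i}\hat w_h\quad(i\in A),\qquad \hat w_i=\frac2a\sum_{h>i}\hat w_h\quad(i\notin A,\ i<n).$$

Take sufficiently short intervals of positive length around these weights. In every scenario, exactly the levels in $A$ are then violated, so $v$ is the linear function in (1) that belongs to the incidence vector of $A$. Its coefficients are negative on $A$ and positive on all other levels above $\min A$. Therefore, an optimal pattern $B$ satisfies

$$B\cap\{\min A,\dots,n\}=A.$$

Suppose that one pattern satisfies this for two different sets $A,A'\in\mathcal A$. Their minima must differ, say $\min A<\min A'$. Then $1\notin A'$ and $|A'|<|A|\le s$, contradicting $A'\in\mathcal A$. Hence at least $|\mathcal A|$ patterns are needed. □

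### 3.2. A compact MIP formulation

By Theorem 2, listing patterns cannot give a model of polynomial size for unbounded $a$. We use node potentials in $\mathcal N$ instead. In this subsection, let $s=\min\{\lceil a\rceil,b\}$. The expressions

$$\underline w_{ql}=\sum_{j\in I}\underline w_jz_{jql},\qquad \overline w_{ql}=\sum_{j\in I}\overline w_jz_{jql},$$

$$g_{qlk}=\sum_{h>l}\overline w_{qh}-a\underline w_{ql}-\min\{k,a\}(\overline w_{ql}-\underline w_{ql})$$

are linear in $z$. With continuous variables $\pi_{qlk}$, consider

$$\min\ \sum_{q\in Q}\pi_{q00}\tag{2}$$

$$\text{s.t.}\quad\pi_{q,l-1,k}\ge\pi_{qlk}\qquad\forall q\in Q,\ l\in L,\ 0\le k\le s\tag{3}$$

$$\pi_{q,l-1,k}\ge g_{qlk}+\pi_{q,l,\min\{k+1,s\}}\qquad\forall q\in Q,\ l\in L,\ 0\le k\le s\tag{4}$$

$$\pi_{qbk}=0\qquad\forall q\in Q,\ 0\le k\le s\tag{5}$$

$$z\in\mathcal X.\tag{6}$$

**Theorem 3.** *For every $a>0$, (2)–(6) is an exact formulation of (SRI). It adds $\mathcal O(mb\min\{\lceil a\rceil,b\})$ continuous variables and constraints to the description of $\mathcal X$.*

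**Proof:** Fix $z\in\mathcal X$. The empty locations of a stack are at its top and act as items of weight zero, which do not change the violation. By backward induction on $l$, constraints (3)–(5) force $\pi_{qlk}$ to be at least the length of a longest path from $(l,k)$ to the last layer in the network of stack $q$. These lengths themselves satisfy (3)–(5). By Lemma 1, the minimum of (2) for this $z$ is therefore its worst-case total violation. □

## 4. Computing a worst-case scenario

We now solve (V) faster than by inspecting all nodes of $\mathcal N$. We count arithmetic operations and comparisons on a random access machine, and logarithms are to base 2.

**Theorem 4.** *For a given stack of $n$ items with interval weights and any $a>0$, the maximum total payload violation and a worst-case scenario can be computed deterministically with*

$$n\sqrt s\cdot2^{\mathcal O(\sqrt{\log s\,\log\log s})}=n\,s^{1/2+o(1)}$$

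*operations if $s=\min\{\lceil a\rceil,n\}\ge4$, and with $\mathcal O(n)$ operations otherwise.*

For $s<4$ this follows from Section 2.2, so let $s\ge4$. We cut the stack into blocks of about $\sqrt s$ levels and advance the dynamic program over a whole block with $s^{1+o(1)}$ operations. A block would be a concave problem if its widths $\Delta_i$ were non-increasing, and only $\mathcal O(s)$ of its pairs of levels can violate this order. We will spend $s^{o(1)}$ operations per such pair.

### 4.1. Optimal paths in a block

Fix a block of $t\le s$ consecutive levels, renumbered $1,\dots,t$. Up to and including Lemma 10, the values $c_h$ and $\Delta_h$ may be arbitrary real numbers. To break ties, we replace $c_h$ by $c_h+\varepsilon h$ for an infinitesimal $\varepsilon>0$. This is implemented by carrying the coefficient of $\varepsilon$ along and comparing lexicographically.

A *segment* is a set $T=\{\sigma+1,\dots,\tau\}$ of consecutive levels. A *path* on $T$ is a sequence $P=(P_\sigma,\dots,P_\tau)$ of *counts* in $\{0,\dots,s\}$ with *steps* $x_h=P_h-P_{h-1}\in\{0,1\}$. Its *ends* are $(P_\sigma,P_\tau)$, and its length is

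$$F(P)=\sum_{h\in T}x_h(c_h-\Delta_hP_{h-1}).$$

A pair of counts $(k,k')$ is *feasible* if $0\le k'-k\le|T|$. In this case $K_T(k,k')$ denotes the largest length of a path with these ends, and a path attaining it is *optimal*. Paths are compared componentwise.

**Lemma 5.** *Every feasible pair has a unique optimal path, and its restrictions to subsegments are optimal. If $P,P'$ are optimal with $P_\sigma\le P'_\sigma$ and $P_\tau\le P'_\tau$, then $P\le P'$.*

**Proof:** The difference of two paths changes by at most one per level. Hence their componentwise minimum and maximum are paths that together use the same arcs, and

$$F(P\wedge P')+F(P\vee P')=F(P)+F(P').\tag{7}$$

If $P\ne P'$ were optimal for the same ends, then $P\wedge P'$ and $P\vee P'$ would both be optimal. But the coefficient of $\varepsilon$ in $F(P)$ is $\tau P_\tau-\sigma P_\sigma-\sum_{h=\sigma}^{\tau-1}P_h$, which differs for these two paths. This proves uniqueness. Restrictions are optimal since length is additive. Under the last assumption, $P\wedge P'$ has the ends of $P$ and $P\vee P'$ has those of $P'$. By (7) both are optimal, so $P\wedge P'=P$. □

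A *chain* is a sequence of distinct feasible pairs that is non-decreasing in both coordinates. Its *span* is the $\ell_1$-distance between its first and last pair. The next lemma is the usual divide-and-conquer search in a monotone matrix (cf. [2]).

**Lemma 6.** *Let $W,W'$ be intervals of counts such that every $k'\in W'$ belongs to a feasible pair $(k,k')$ with $k\in W$. Let a finite value $f(k)$ be given for each $k\in W$. Then all values*

$$f'(k')=\max\{f(k)+K_T(k,k'):\ k\in W,\ (k,k')\text{ feasible}\},\qquad k'\in W',\tag{8}$$

*and corresponding maximizers can be found by successively evaluating $K_T$ on $\mathcal O(\log s)$ chains in $W\times W'$, with $\mathcal O((|W|+|W'|)\log s)$ further operations.*

**Proof:** The smallest maximizer in (8) is non-decreasing in $k'$. Indeed, suppose that $k_1'<k_2'$ have smallest maximizers $k_2>k_1$, respectively. Applying (7) to the optimal paths for $(k_2,k_1')$ and $(k_1,k_2')$ shows that $k_1$ is also a maximizer for $k_1'$, a contradiction.

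We proceed in rounds. In each round, we treat the median $k'$ of every maximal interval of untreated elements of $W'$. It suffices to test those $k$ that lie between the smallest maximizers of the nearest treated elements on both sides of $k'$. If there is no such element on one side, we use the corresponding end of $W$. The feasible pairs tested in one round form a chain, and there are $\mathcal O(\log s)$ rounds. □

### 4.2. Inversions and their labels

An *inversion* is a pair of levels $(i,l)$ with $i<l$ and $\Delta_i<\Delta_l$. We put $\gamma_{il}=\Delta_l-\Delta_i>0$. For a path $P$ on $T$, we assign a *label* $\lambda^P_{il}\in\{0,1\}$ to every inversion in $T$, by induction on $l-i$. We set $\lambda^P_{il}=1$ if and only if

$$D^P_{il}=c_i-c_l+\gamma_{il}P_{i-1}-\sum_{\substack{i<h<l\\ \Delta_h>\Delta_l}}(\Delta_h-\Delta_l)(1-\lambda^P_{ih})+\sum_{\substack{i<h<l\\ \Delta_h<\Delta_l}}(\Delta_l-\Delta_h)\lambda^P_{hl}\tag{9}$$

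is positive. The pairs $(i,h)$ in the first sum and $(h,l)$ in the second sum are shorter inversions, so the definition is valid. Restricting $P$ to a subsegment does not change the labels inside it.

**Lemma 7.**

*(a) If $P\le P'$, then $\lambda^P\le\lambda^{P'}$.*

*(b) Let $P$ be optimal with steps $x$. Then $\lambda^P_{il}=1$ implies $x_i\ge x_l$, and $\lambda^P_{il}=0$ implies $x_i\le x_l$.*

**Proof:** Expression (9) is non-decreasing in $P_{i-1}$ and in every label occurring in it. This gives (a) by induction on $l-i$.

For (b) we use the same induction, and may assume $x_i\ne x_l$. Consider the two paths that have the ends of $P$ and the same steps outside $\{i,l\}$. The length of the one selecting $i$ minus the length of the one selecting $l$ is

$$G=c_i-c_l+\gamma_{il}P_{i-1}+\sum_{i<h<l}(\Delta_l-\Delta_h)x_h.$$

Let $x_i=0$ and $x_l=1$. Then $G<0$ by Lemma 5. For $h$ in the first sum of (9), the induction hypothesis for $(i,h)$ gives $x_h\le1-\lambda^P_{ih}$. For $h$ in the second sum, the hypothesis for $(h,l)$ gives $x_h\ge\lambda^P_{hl}$. Hence $D^P_{il}\le G<0$, and $\lambda^P_{il}=0$.

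Let $x_i=1$ and $x_l=0$. Then $G>0$, and the hypothesis gives $x_h\ge1-\lambda^P_{ih}$ and $x_h\le\lambda^P_{hl}$, respectively. Hence $D^P_{il}\ge G>0$, and $\lambda^P_{il}=1$. □

Note that an inversion gets a label even if $x_i=x_l$. Because of this, one optimal path fixes every label either for all paths above it or for all paths below it.

### 4.3. A concave surrogate problem

The length of a path on $T$ with initial count $k$ and steps $x$ can be written as

$$\sum_hc_hx_h+\Phi(k,x)-\sum_{(i,l)\text{ inversion}}\gamma_{il}x_ix_l,$$

where all sums are over $T$ and

$$\Phi(k,x)=-k\sum_h\Delta_hx_h-\sum_{i<l}\min\{\Delta_i,\Delta_l\}x_ix_l .$$

Given any binary labeling $\lambda$, we replace the product $x_ix_l$ in the sum over inversions by $\lambda_{il}x_l+(1-\lambda_{il})x_i$. This gives the function

$$F_T^\lambda(k,x)=\sum_hc_h^\lambda x_h+\Phi(k,x),\qquad c_h^\lambda=c_h-\sum_{(i,h)}\gamma_{ih}\lambda_{ih}-\sum_{(h,l)}\gamma_{hl}(1-\lambda_{hl}),$$

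where the last two sums are over inversions in $T$.

A vector is *$\lambda$-optimal* for a feasible pair $(k,k')$ if it maximizes $F_T^\lambda(k,\cdot)$ among the binary vectors with $k'-k$ ones. A *swap* exchanges a zero and a one of $x$. It is *improving* if it strictly increases $F_T^\lambda(k,\cdot)$. A *best partner* of a level $h$ is a level whose swap with $h$ gives the largest value.

The surrogate is M$^\natural$-concave in the sense of [14], and part (d) below is an instance of Shioura's minimizer cut property [16]. We give a direct proof.

**Lemma 8.**

*(a) Every feasible pair has a unique $\lambda$-optimal vector.*

*(b) The step vector of an optimal path $P$ is $\lambda^P$-optimal for the ends of $P$.*

*(c) Let $x$ be $\lambda$-optimal for $(k,k')$, and let $y$ be $\hat\lambda$-optimal for $(\hat k,\hat k')$. If $\lambda$ and $\hat\lambda$ differ on at most $\nu$ inversions in $T$, then*
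$$\|x-y\|_1\le|k-\hat k|+|k'-\hat k'|+4\nu.$$

*(d) Let $y$ be $\lambda$-optimal, and let $x\ne y$ have the same number of ones. Then $x$ has an improving swap. If $h$ takes part in an improving swap of $x$ and $h'$ is a best partner of $h$, then $x_{h'}\ne y_{h'}$.*

**Proof:** We first show an exchange property for arbitrary binary vectors $x,y$ with $k'-k$ and $\hat k'-\hat k$ ones, respectively.

> (E) All but at most $|k-\hat k|+|k'-\hat k'|$ of the levels where $x$ and $y$ differ can be grouped into disjoint pairs $\{i,l\}$ with $x_i\neq x_l$, such that swapping any one pair in both vectors does not decrease $\Phi(k,x)+\Phi(\hat k,y)$.

For the proof of (E) only, renumber $T$ as $1,\dots,u$ with $\Delta_1\ge\dots\ge\Delta_u$. Put $A_h=k+x_1+\dots+x_h$ and $B_h=\hat k+y_1+\dots+y_h$. Summation by parts gives

$$\Phi(k,x)=-\sum_h\Delta_hx_hA_{h-1}=\Delta_1\binom k2-\Delta_u\binom{k'}2-\sum_{h=1}^{u-1}(\Delta_h-\Delta_{h+1})\binom{A_h}2.\tag{10}$$

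At each level with $x_h\ne y_h$, the sequence $B-A$ crosses exactly one number in $\mathbb Z+\frac12$. The crossings of a fixed number alternate in direction. Pair every crossing away from zero with the next crossing of the same number, if there is one. At most $|B_0-A_0|$ crossings towards zero and at most $|B_u-A_u|$ crossings away from zero remain unpaired.

For a pair $i<l$ and $i\le h<l$, we have $A_h\ne B_h$, and the swap moves each of these two numbers one unit in the direction of the other. All other partial sums are unchanged. Since $\binom{\cdot}{2}$ is convex, (E) follows from (10).

(a) If $x\ne y$ were both $\lambda$-optimal, then (E) would provide a swap after which both are still $\lambda$-optimal. This is impossible, because every swap changes the coefficient of $\varepsilon$.

(b) We have $\lambda_{il}x_l+(1-\lambda_{il})x_i\ge x_ix_l$, so the surrogate never exceeds the length of a path. For $\lambda=\lambda^P$ and the steps of $P$, equality holds by Lemma 7(b).

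(c) The coefficients $c^\lambda$ and $c^{\hat\lambda}$ differ on at most $2\nu$ levels. If a pair from (E) avoided these levels, swapping it would not decrease $F_T^\lambda(k,x)+F_T^{\hat\lambda}(\hat k,y)$, contradicting (a). Thus there are at most $2\nu$ pairs.

(d) For equal ends, (E) pairs all differing levels, and each of these swaps makes $y$ strictly worse. Hence, for any vector with the same number of ones as $y$, every level where it differs from $y$ takes part in an improving swap. This proves the first claim.

Let $x'$ arise from $x$ by swapping $h$ and $h'$, so $x'$ is better than $x$. If $x_{h'}=y_{h'}$, then $x'_{h'}\ne y_{h'}$, and $h'$ takes part in an improving swap of $x'$. The result of that swap is either $x$ or arises from $x$ by swapping $h$ with another level. In both cases it is not better than $x'$, a contradiction. □

### 4.4. Exact algorithm

Let $r=2^{\lceil\sqrt{\log s\log\log s}\,\rceil}$. Starting with the whole block, we split every segment $T$ with $|T|>1$ into at most $r$ consecutive *parts* of size at most $\lceil|T|/r\rceil$. Let $\mathcal T$ be the family of all segments that occur. Every level lies in $\mathcal O(\log s)$ of them.

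The algorithm keeps one vector $x\in\{0,1\}^t$ and one labeling $\lambda$ for the whole block. We measure work in *units* of $\mathcal O(\log^4s)$ operations. The following lemma is proved in Appendix A.

**Lemma 9.** *After a preprocessing of $\mathcal O(t^2)$ units, each of the following takes $\mathcal O(1)$ units, for any $T\in\mathcal T$ and any count $k$:*

1. *changing one entry of $x$ or $\lambda$;*
2. *saving the path on $T$ with initial count $k$ and the current steps, or reading a count or the length of a saved path;*
3. *evaluating (9) for a saved path, using the stored labels on the right-hand side;*
4. *finding an improving swap for $F_T^\lambda(k,\cdot)$, or reporting that there is none;*
5. *finding, among the zeros (or among the ones) of $x$ in $T$, an entry whose change gives the largest value of $F_T^\lambda(k,\cdot)$.*

These operations allow us to *reoptimize*, that is, to turn $x$ on $T$ into the $\lambda$-optimal vector $y$ for a given feasible pair. Let $d=\|x-y\|_1$ on $T$. We first correct the number of ones by at most $d$ changes, after which the distance to $y$ is at most $2d$. While there is an improving swap, we take one of its levels $h$, a best partner $h'$ of $h$, and a best partner $h''$ of $h'$. We then swap $h'$ and $h''$. A best partner is found by temporarily changing the given entry and using operation 5. By Lemma 8(d), applied twice, each such swap reduces the distance by two. Hence reoptimization takes at most $C_0(1+d)$ units for a constant $C_0$.

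We do not know the labels $\lambda^P$ of an optimal path $P$ in advance, but previously computed paths restrict them. A *corridor* on $T$ is a pair $P^-\le P^+$ of optimal paths on $T$. We also allow $P^-\equiv-\infty$, with all labels $0$, and $P^+\equiv+\infty$, with all labels $1$. An inversion in $T$ is *open* if its labels for $P^-$ and $P^+$ differ. The restriction of a corridor to a part is again a corridor, whose open inversions are the original open inversions inside that part.

A feasible pair $(k,k')$ *lies in* the corridor if $P^-_\sigma\le k\le P^+_\sigma$ and $P^-_\tau\le k'\le P^+_\tau$. Its optimal path $P$ then satisfies $P^-\le P\le P^+$ by Lemma 5. By Lemma 7(a),

$$\lambda^P=\lambda^{P^-}=\lambda^{P^+}\quad\text{on all inversions in $T$ that are not open.}\tag{11}$$

We use two procedures that call each other. Both receive a segment $T\in\mathcal T$, a corridor on $T$, and the list $Y$ of its open inversions. Both require that the stored labels of all other inversions in $T$ have the values in (11). They change $x$ only on $T$ and $\lambda$ only on $Y$.

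---

**Algorithm 1** PATH

**Require:** A feasible pair $(k,k')$ in the corridor.
**Ensure:** On $T$, $x$ is the step vector of the optimal path for $(k,k')$.

1. Reoptimize $x$ for $(k,k')$ with the stored labels. If $Y=\emptyset$, stop. Otherwise save the resulting path as $R$.
2. Let $T_1,\dots,T_p$ be the parts of $T$, and let $\tau_j$ be the last level of $T_j$. Let $Y_j$ be the members of $Y$ inside $T_j$. Set $W_0=\{k\}$ and $f_0(k)=0$.
3. For $j=1,\dots,p$:
   - Let $W_j$ be the interval of all counts $\kappa$ with $|\kappa-R_{\tau_j}|\le4|Y|$ and $P^-_{\tau_j}\le\kappa\le P^+_{\tau_j}$ that can be reached from $W_{j-1}$ by a path on $T_j$.
   - Compute $f_j$ on $W_j$ from $f_{j-1}$ on $W_{j-1}$ by Lemma 6. Evaluate each chain by CHAIN on $T_j$, with the restricted corridor and the list $Y_j$.
4. Trace the maximizers back from $k'\in W_p$. For each $j$, call PATH on $T_j$ with the resulting ends, the restricted corridor and the list $Y_j$.

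---

**Algorithm 2** CHAIN

**Require:** A non-empty chain whose pairs lie in the corridor.
**Ensure:** $K_T$ is known on the chain. On $T$, $x$ is the step vector of the optimal path for one of its pairs.

1. Call PATH on $T$ for the median pair. Save the resulting path $P$ and record its length.
2. Go through $Y$ in order of increasing $l-i$ and set $\lambda_{il}\leftarrow\lambda^P_{il}$ using (9). Let $Y^-$ be the members of $Y$ with label $1$, and $Y^+$ those with label $0$.
3. If there are pairs before the median, call CHAIN for them with corridor $(P^-,P)$ and list $Y^-$.
4. Reset the labels on $Y^-$ to $1$.
5. If there are pairs after the median, call CHAIN for them with corridor $(P,P^+)$ and list $Y^+$.

---

**Lemma 10.** *For a block of $t\le s$ levels, all values (8) and corresponding maximizers can be computed with $(s+t^2)\,2^{\mathcal O(\sqrt{\log s\log\log s})}$ operations.*

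**Proof:** We first show that both procedures are correct, by induction on $|T|$ and, for CHAIN, on the length of the chain.

Consider PATH, and let $P$ be the optimal path sought. By (11), the stored labels differ from $\lambda^P$ only on $Y$. By Lemma 8(b) and (c), the step vectors of $R$ and $P$ have distance at most $4|Y|$. This settles the case $Y=\emptyset$, which includes $|T|=1$. Otherwise, induction on $j$ gives $P_{\tau_j}\in W_j$. All pairs passed to the parts lie in the restricted corridors. Step 3 therefore maximizes over a set of paths that contains $P$, and by uniqueness Step 4 recovers $P$.

Consider CHAIN. When Step 2 reaches an inversion, all shorter inversions in $T$ already carry their labels $\lambda^P$, so (9) is evaluated correctly. The lists $Y^-$ and $Y^+$ are exactly the open inversions of $(P^-,P)$ and $(P,P^+)$. At the start of either recursive call, all stored labels in $T$ equal $\lambda^P$. The pairs before and after the median lie in the respective corridors because they form a chain. Thus all requirements are met.

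We now bound the work. The *entry distance* $d$ of a call of PATH is the distance on $T$ between the vector $x$ at its start and the step vector sought. The entry distance of a call of CHAIN is that of its Step 1. By (11) and Lemma 8(b) and (c), the step vectors of the optimal paths for two pairs $(k,k')$ and $(\hat k,\hat k')$ in a corridor have distance at most

$$|k-\hat k|+|k'-\hat k'|+4|Y|.\tag{12}$$

Put $\varphi_0=0$ and $\varphi_e=C(r+\varphi_{e-1})\log^2s$ for a sufficiently large constant $C$. We claim that, for $|T|\le r^e$, a call of PATH takes at most

$$C_0(1+d)+\varphi_e|Y|\tag{13}$$

units, and a call of CHAIN with span at most $N$, where $N\ge1$, takes

$$\mathcal O\big(d+(N+|Y|+\varphi_e|Y|)\log s\big)\tag{14}$$

units. The constant in (14) does not depend on $C$ or $e$.

First, (13) implies (14) for the same $e$. The recursion of CHAIN on $T$ has depth $\mathcal O(\log s)$. At each depth there are at most $N+1$ calls, their spans sum to at most $N$, and their lists are disjoint subsets of $Y$. When a recursive call starts, $x$ belongs to an optimal path for a pair of its parent's chain. By (12), its entry distance is at most the parent's span plus four times the length of the parent's list. Steps 2 and 4 are linear in the length of the list. Summing (13) and these costs over all depths gives (14).

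Next we prove (13) by induction on $e$. For $Y=\emptyset$ it is the bound for reoptimization, and this covers $e=0$. Let $Y\ne\emptyset$. Step 1 of PATH takes $C_0(1+d)+\mathcal O(|Y|)$ units. Every $W_j$ has $\mathcal O(|Y|)$ elements, so all chains in Step 3 have span $\mathcal O(|Y|)$.

All calls in Steps 3 and 4 also have entry distance $\mathcal O(|Y|)$. Indeed, by (12), any two optimal paths on $T_j$ with ends in $W_{j-1}\times W_j$ have step vectors at distance $\mathcal O(|Y|)$, and the restriction of $P$ is such a path. Before the first call on $T_j$, the vector $x$ is within distance $4|Y|$ of the steps of this restriction. After each call, $x$ itself belongs to such a path.

There are $\mathcal O(\log s)$ chains per part, and $\sum_j|Y_j|\le|Y|$. By (13) and (14) for $e-1$, Steps 2–4 take

$$\mathcal O\Big(\log^2s\sum_{j=1}^p\big(|Y|+\varphi_{e-1}|Y_j|\big)\Big)=\mathcal O\big((r+\varphi_{e-1})\,|Y|\log^2s\big)$$

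units. This proves (13) if $C$ is large enough.

The recurrence gives $\varphi_e\le r(2C\log^2s)^e$. For the whole block we can take $e=\lceil\log s/\log r\rceil\le1+\sqrt{\log s/\log\log s}$, and thus $\varphi_e=2^{\mathcal O(\sqrt{\log s\log\log s})}$.

Finally, we apply Lemma 6 to the whole block and evaluate its $\mathcal O(\log s)$ chains by CHAIN with the corridor $(-\infty,+\infty)$. All inversions are open, so $x$ and $\lambda$ may be arbitrary at the start. Inserting $d\le t$, $N\le2s$ and $|Y|\le t^2$ into (14) and adding the preprocessing gives the claim. □

**Proof of Theorem 4:** Let $t=\lceil\sqrt s\,\rceil$, and cut the stack into $\lceil n/t\rceil$ blocks of at most $t$ levels. For $0\le k\le\min\{i,s\}$, let $\ell_i(k)$ be the length of a longest path from $(0,0)$ to $(i,k)$ in $\mathcal N$. Suppose that $\ell_\sigma$ is known, and let $\{\sigma+1,\dots,\tau\}$ be the next block.

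A path to $(\tau,k')$ with $k'\le s-1$ only visits counts $k\le s-1<a$, where $g_h(k)=c_h-\Delta_hk$. Hence these values $\ell_\tau(k')$ are given by (8) with $f=\ell_\sigma$ and

$$W=\{0,\dots,\min\{\sigma,s-1\}\},\qquad W'=\{0,\dots,\min\{\tau,s-1\}\}.$$

We compute them by Lemma 10 and drop the coefficients of $\varepsilon$. A path to $(\tau,s)$ only visits counts $k\ge s-t$ inside the block. So $\ell_\tau(s)$, if it is defined, is found by ordinary dynamic programming with $\mathcal O(t^2)$ operations.

Since $t^2=\mathcal O(s)$, each of the $\mathcal O(n/\sqrt s)$ blocks takes $s\cdot2^{\mathcal O(\sqrt{\log s\log\log s})}$ operations. The optimal value of (V) is $\max_k\ell_n(k)$. The stored maximizers give the nodes of a longest path at the block boundaries. Its arcs inside a block are recovered with $\mathcal O(t^2)$ operations, since at most $t+1$ counts are possible there. Lemma 1 then yields a worst-case scenario. □

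Note that all numbers in the algorithm are integer combinations of $1$, $c_i$, $\Delta_i$ and $a\Delta_i$ with coefficients polynomial in $n$. For rational data the algorithm is therefore strongly polynomial. Moreover, Lemma 10 makes no assumption on $c$ and $\Delta$. Applying it block by block with $s=n$ gives the following result.

**Corollary 11.** *For arbitrary real $c_i$ and $\Delta_i$, the half-product $\sum_{i<l}\Delta_lx_ix_l-\sum_ic_ix_i$ can be minimized exactly over $\{0,1\}^n$ with $n^{3/2+o(1)}$ operations.*

## 5. Conclusions

We studied the worst-case payload violation of a stack with a fixed item order and interval weights. It can be computed with at most $n^{3/2+o(1)}$ operations for every payload parameter, although any data-independent list of patterns must have $2^{n-2}$ members once $\lceil a\rceil\ge n-2$. The underlying network also gives a polynomial-size MIP for the strictly robust loading problem. That problem itself remains strongly NP-hard because of the stacking constraints [6].

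The gain of Theorem 4 over the $\mathcal O(ns)$ recursion of Section 2.2 is asymptotic. For low stacks the recursion is the natural choice, and we have not carried out computational experiments. We do not know whether the exponent $1/2$ in Theorem 4 can be lowered. Our results also do not cover the adjustable model of [11], in which a stack may be reordered after the weights are revealed.

## Appendix A. Data structures

**Proof of Lemma 9:** We describe the structures for operations 2–5 and their update costs.

*Operation 2.* We keep a balanced binary tree over the levels in their original order. Each node stores $\sum x_h$, $\sum c_hx_h$, $\sum\Delta_hx_h$ and $\sum_{i<l}\Delta_lx_ix_l$ over its levels. These four values can be combined for adjacent ranges in constant time. Hence counts and lengths can be read with $\mathcal O(\log s)$ operations. An update copies the $\mathcal O(\log s)$ nodes it changes, so earlier versions remain available. Saving a path means storing the current root together with $T$ and $k$.

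*Operation 3.* For each level $i$, we store the points $(h,\Delta_h)$ of the inversions $(i,h)$ in a two-dimensional range tree [8], with the two weights $1-\lambda_{ih}$ and $\Delta_h(1-\lambda_{ih})$. For each level $l$, we do the same for the inversions $(h,l)$, with weights $\lambda_{hl}$ and $\Delta_h\lambda_{hl}$. Both sums in (9) are then obtained from weight sums over rectangles. The points never move, so a query or a change of a label takes $\mathcal O(\log^2s)$ operations.

*Operation 5.* For each $T\in\mathcal T$, we keep a balanced binary tree whose leaves are the levels of $T$, sorted by non-increasing $\Delta_h$. The leaves store $x_h$ and the coefficients $c_h^\lambda$ of $T$. We identify a node $M$ with its set of leaves and put

$$\mu_h^M(\kappa)=c_h^\lambda-\Delta_h\kappa-\sum_{j\in M\setminus\{h\}}\min\{\Delta_j,\Delta_h\}x_j\qquad(h\in M).$$

At the root, $\mu_h^T(k)$ is the value of $F_T^\lambda(k,\cdot)$ with $x_h=1$ minus its value with $x_h=0$. Operation 5 thus asks for the maximum of these values over the zeros of $x$, or for their minimum over the ones.

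Every node stores $m_M=\sum_{j\in M}x_j$ and $\omega_M=\sum_{j\in M}\Delta_jx_j$. If $M$ has the left child $A$ and the right child $B$, then

$$\mu_h^M(\kappa)=\mu_h^A(\kappa)-\omega_B\quad(h\in A),\qquad\mu_h^M(\kappa)=\mu_h^B(\kappa+m_A)\quad(h\in B).\tag{A.1}$$

At $M$ we support both extremum queries for the integers $-1\le\kappa\le2s+1-|M|$. The arguments in (A.1) then lie in the ranges of the children.

For $h\in A$ and $j\in B$, the difference $\mu_h^M(\kappa)-\mu_j^M(\kappa)$ is non-increasing in $\kappa$. Therefore, for each of the two queries, one threshold on $\kappa$ determines a child in which the extremum is attained. If one child has no eligible entry, the other is always taken. We store these two thresholds at $M$. A query follows a single branch and takes $\mathcal O(\log s)$ operations. Once the children are up to date, the thresholds of $M$ are found by binary search with $\mathcal O(\log^2s)$ operations.

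*Operation 4.* For $i,l\in M$ with $x_i=0$ and $x_l=1$, define the gain

$$\mu_i^M(\kappa)-\mu_l^M(\kappa)+\min\{\Delta_i,\Delta_l\}.$$

At the root and for $\kappa=k$, this is the change in $F_T^\lambda(k,\cdot)$ caused by the swap. Let $J_M$ be the set of integers $0\le\kappa\le2s-|M|$ for which no gain in $M$ is positive. Since $|T|\le s$, this range contains every count.

By (A.1), the swaps inside a child impose the conditions $\kappa\in J_A$ and $\kappa+m_A\in J_B$. For swaps between the children, the minimum of the two widths is that of the level in $B$. So the largest gains of the two kinds are

$$\max_{i\in A,\,x_i=0}\mu_i^M(\kappa)-\min_{l\in B,\,x_l=1}\mu_l^M(\kappa+1)\qquad\text{and}\qquad\max_{i\in B,\,x_i=0}\mu_i^M(\kappa-1)-\min_{l\in A,\,x_l=1}\mu_l^M(\kappa),$$

read as $-\infty$ if an index set is empty. The first is non-increasing in $\kappa$ and the second is non-decreasing. Both are evaluated by extremum queries at the children. Hence $J_M$ is an interval, possibly empty, and its ends are found by binary search with $\mathcal O(\log^2s)$ operations. We store it at $M$.

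There is an improving swap exactly if $k\notin J_T$. To find one, we descend into a child whose condition is violated for as long as this is possible. At the node where we stop, one of the two displayed gains is positive, and the extremum queries return the swap.

*Operation 1 and preprocessing.* A change of one entry of $x$ or $\lambda$ affects at most two leaves in each of $\mathcal O(\log s)$ sorted trees. Each leaf has $\mathcal O(\log s)$ ancestors, and each ancestor is recomputed with $\mathcal O(\log^2s)$ operations. Together with the updates for operations 2 and 3, this is $\mathcal O(\log^4s)$. Listing the inversions, computing the coefficients $c_h^\lambda$ for all $T\in\mathcal T$ and building all trees takes $\mathcal O(t^2\log^3s)$ operations. □
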